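# VARYING COEFFICIENT REGRESSION WITH HOMOGENEOUS REGIONS OF ARBITRARY SHAPE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive weights smoothing aims to estimate each local linear model as accurately as if its region of homogeneity were known, whatever the shape of the region and the dimension. We study how far this aim can be reached when the contrast is only of the order of the noise and the error law is known. Suppose that $K$ models with $p$ parameters share $n$ observations in an arbitrary way. We prove an inequality, valid for every design and every partition, which gives the oracle rate $\sqrt{p/n}$ with no geometric assumption. It also gives an estimate of a piecewise smooth function that adapts to the smoothness and keeps the usual rate next to arbitrarily rough edges. In high dimension the unknown shape has a computational price, and we find its exponent. For a Gaussian design in $\mathbb R^d$, a polynomial time procedure attains the oracle rate from $d^{\max\{1,(K-1)/2\}}$ observations, up to logarithms. No efficient statistical query algorithm improves the exponent $(K-1)/2$. Thus a gap between statistical and computational sample size opens at four regions.

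*Mathematics Subject Classification.* 62G05, 62J05, 68Q32.

*Key words and phrases.* adaptive weights; local structure; switching regression; statistical queries.

## 1. Introduction

Polzehl and Spokoiny (2003), cited below as PS2003, extended adaptive weights smoothing (AWS) to functions that are locally linear in a given basis. The goal behind the method is to pool all observations that follow the same local model, with no restriction on the region they occupy or on the dimension. The theory of PS2003 does not reach this far. Its risk bounds use balls on which a single model is valid, so they deteriorate near an edge. The authors also report a loss of sensitivity beyond about six parameters and suggest dimension reduction as a remedy.

The obstacle is that tests of homogeneity make mistakes. If the contrast is a constant multiple of the noise level, a single observation cannot be assigned reliably to its region. If the regions are finely interwoven, or the dimension is high, its neighbors do not help.

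In this paper we avoid the assignment. We use weights for which the contribution of an observation from a foreign region vanishes *in the mean*. For a fixed number $K$ of regions and a known error law, the results are as follows.

1. Distinct models on regions of positive proportion are estimated at the rate $\sqrt{p/n}$ as soon as $n\ge Cp$, for every partition (Theorems 5.1 and 5.2).
2. A piecewise smooth function is estimated at the adaptive rate for smooth functions at points only $O((\log n)^{1/d})$ grid steps from an edge. The edge set needs no regularity (Theorem 5.3).
3. For linear models and a Gaussian design in $\mathbb R^d$, the rate $\sqrt{d/n}$ is attained in polynomial time from about $d^{\max\{1,(K-1)/2\}}$ observations (Theorem 5.4). A statistical query lower bound has the same exponent (Theorem 5.5).

Later theory for AWS, see Polzehl and Spokoiny (2006) and Becker and Mathé (2013), separates points whose local estimates already differ significantly. Arias-Castro, Salmon and Willett (2012) compare neighborhood filters with the oracle that knows the regions, under small noise or geometric conditions.

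The closest work for arbitrary partitions is algebraic. Vidal et al. (2003) observed that the product of the $K$ residuals vanishes whatever the partition. Hojjatinia, Lagoa and Dabbene (2020) and González-Sanz et al. (2025) correct this product for noise, and the latter prove root-$n$ rates in fixed dimension. These methods fit all coefficients of a polynomial of degree $K$, which takes at least of order $d^K$ observations. List-decodable regression (Karmalkar, Klivans and Kothari, 2019) allows arbitrary responses outside one region, but its error does not tend to zero at a fixed noise level. Chen, Klivans and Meka (2021) and Kanj and Lee (2026) treat continuous piecewise linear functions. Damian, Lee and Bruna (2025) obtain sharp exponents when the response depends on a few linear projections. In our problem the regions may depend on all coordinates.

Several tools are borrowed. Unbiased correction for noise goes back at least to Stefanski (1989). Test polynomials that vanish at the atoms of a mixture are used by Wu and Yang (2020). Our stopping rule is Lepski's, see Lepski, Mammen and Spokoiny (1997). The dimension reduction follows Damian, Lee and Bruna (2025) and Diakonikolas et al. (2025), and the use of quadrature in the lower bound follows Diakonikolas, Kane and Stewart (2017). The main new ingredients are the inequality of Theorem 5.1, Lemma 7.2, which shows that no partition can hide a slope from moments of order $\max\{2,K-1\}$, and a partition showing that the order $K-1$ is needed.

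Section 2 introduces the model. Section 3 describes the corrected weights and the resulting estimates. Section 4 gives the procedure for high dimension. The main results are in Section 5, and the longer proofs are in the Appendix.

## 2. Local modeling with several regions

We observe
$$Y_i=f(X_i)+\varepsilon_i,\qquad i=1,\dots,n. \tag{2.1}$$
A basis $\Psi(x)\in\mathbb R^p$ is given, and $\Psi_i=\Psi(X_i)$. The design is fixed unless stated otherwise. Throughout we assume:

**(A1)** The errors are i.i.d. with a known law, mean zero and variance one.

The unit variance only fixes the scale. Some knowledge of the law is necessary. If $\Psi\equiv1$ and the values $f(X_i)=\pm1$ are chosen by tossing a coin, the data have the same distribution as data from a constant function with different errors.

Write $|u|$ for the Euclidean norm, and put
$$\|u\|^2=\frac1n\sum_{i=1}^n(\Psi_i^\top u)^2,\qquad |y|_*=\min\{|y|,1\},\qquad \|u\|_*=\min\{\|u\|,1\}.$$
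A local structure consists of a list $\boldsymbol\theta=(\theta_1,\dots,\theta_K)$ of vectors in $\mathbb R^p$ and labels $z_i\in\{1,\dots,K\}$. Region $k$ is the set $\{i:z_i=k\}$. The approximation error of the structure is
$$\delta=\frac1n\sum_{i=1}^n\bigl|f(X_i)-\Psi_i^\top\theta_{z_i}\bigr|_*. \tag{2.2}$$
Thus $\delta=0$ for a varying coefficient model whose coefficient takes $K$ values. The labels are unknown and may depend on the whole design in any way.

## 3. Adaptive weights corrected for noise

### 3.1. Weights that vanish in the mean

Define
$$\psi(y)=\frac2\pi\int_0^{y/(16K)}\Bigl(\frac{\sin u}{u}\Bigr)^2du .$$
This function is odd and increasing, all its derivatives are bounded, and
$$|\psi'|\le1,\qquad c_K|y|_*\le|\psi(y)|\le1 \tag{3.1}$$
for some $c_K>0$.

Let $\varphi$ be the characteristic function of the errors. By (A1), $|\varphi|\ge1/2$ and $|\varphi'|\le1$ on $[-1,1]$. Fix a smooth even function $\chi$ that is supported in $[-1,1]$ and equals one on $[-1/2,1/2]$. Define the real function $\nu$ and the *corrected version* $\widetilde g$ of a bounded function $g$ by
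$$\int e^{i\omega s}\nu(s)\,ds=\frac{\chi(\omega)}{\varphi(\omega)},\qquad \widetilde g(y)=\int g(y+s)\nu(s)\,ds .$$

**Lemma 3.1.** *The norm $\|\nu\|_{L_1}$ is bounded by an absolute constant. If $g$ is a product of at most $2K$ translates of $\psi$, then $\boldsymbol E\,\widetilde g(y+\varepsilon_1)=g(y)$ for all $y$.*

*Proof.* The function $\chi/\varphi$ and its derivative have bounded $L_2$ norms. So $\int(1+s^2)\nu^2(s)\,ds$ is bounded, and Cauchy–Schwarz gives the first claim.

The Fourier transform of $\psi$, as a distribution, is supported in $[-1/(8K),1/(8K)]$. Hence that of $g$ is supported in $[-1/4,1/4]$. The map $g\mapsto\boldsymbol E\widetilde g(\cdot+\varepsilon_1)$ is convolution with a Schwartz function whose transform is $\chi$, so it leaves $g$ unchanged. □

Consider the weight $\prod_{l\ge2}\psi(y-\Psi_i^\top\theta_l)$. If $\delta=0$, it vanishes at $y=f(X_i)$ for every $i$ outside region 1. By the lemma, the corrected version of a product containing this weight has mean zero at all such observations.

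### 3.2. Measuring the discrepancy of a list of models

The true weight is unknown, so we test against all weights of this form. For two lists $\boldsymbol\vartheta$ and $\boldsymbol\eta$ put
$$G_i(y)=\prod_{j=1}^K\psi(y-\Psi_i^\top\vartheta_j)\prod_{l=2}^K\psi(y-\Psi_i^\top\eta_l),\qquad s_i=\operatorname{sign}G_i(\Psi_i^\top\eta_1),$$
with $\operatorname{sign}0=0$. Define
$$D(\boldsymbol\vartheta)=\sup_{\boldsymbol\eta}\ \frac1n\sum_{i=1}^n s_i\,\widetilde G_i(Y_i). \tag{3.2}$$
The choice $\eta_1=\vartheta_1$ shows that $D\ge0$. The *global estimate* $\widehat{\boldsymbol\theta}$ is any list with $D(\widehat{\boldsymbol\theta})\le\inf D+n^{-1/2}$.

### 3.3. The pointwise procedure

To estimate $f(x)$, take nested windows $U_0\subset\dots\subset U_J\subset\{1,\dots,n\}$ around $x$, of sizes $N_m$. Let $D_m$ and $\|\cdot\|_m$ be computed from the observations in $U_m$. The parameters are a lower bound $\Delta\in(0,1]$ for the contrast, a confidence parameter $t\ge0$ and a threshold $\lambda$. Put $r_m=\sqrt{(p+t)/N_m}$. All minimizations are up to an error $N_m^{-1/2}$.

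**1. Initialization.** Let $\widehat\theta^{(0)}$ minimize $D_0$, formed with $K=1$.

**2. Iteration.** For $m=1,\dots,J$, minimize $D_m(\boldsymbol\vartheta)$ subject to
$$\|\vartheta_l-\widehat\theta^{(m-1)}\|_m\ge\Delta/2,\qquad l=2,\dots,K. \tag{3.3}$$
Let $\widehat\theta^{(m)}$ be the first component of the solution.

**3. Control.** Put $\widehat f^{(m)}=\Psi(x)^\top\widehat\theta^{(m)}$. Let $\widehat m$ be the largest $m$ such that $|\widehat f^{(m)}-\widehat f^{(m')}|\le\lambda r_{m'}$ for all $m'\le m$. Return $\widehat f(x)=\widehat f^{(\widehat m)}$.

All steps use the same sample.

## 4. Local linear multiple regression in high dimension

A direct search in (3.2) is not feasible for large $p$. We now give an efficient procedure for the basis $\Psi(x)=(1,x^\top)^\top$, $x\in\mathbb R^d$, $d\ge3$.

### 4.1. The model

Let $\mathcal P=\mathcal P(K,\alpha,\Delta,B)$, with $B\ge1$, be the following class. The $X_i$ are i.i.d. $\mathcal N(0,I_d)$ and independent of the errors. The regression function is $f(x)=\Psi(x)^\top\theta_{z(x)}$, where $z:\mathbb R^d\to\{1,\dots,K\}$ is **any** Borel map with
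$$\boldsymbol P(z(X)=k)\ge\alpha,\qquad|\theta_k|\le B,\qquad|\theta_k-\theta_l|\ge\Delta\quad(k\ne l).$$
Write $\theta_k=(a_k,\beta_k)$ for the intercept and the slope, and put
$$q=\max\{2,K-1\}.$$

Let $H_j(x)=(-1)^j(j!)^{-1/2}e^{|x|^2/2}\nabla^je^{-|x|^2/2}$ be the Hermite tensor of order $j$. We view it as a $d\times d^{j-1}$ matrix. We also use the loss
$$\ell(y_1,\dots,y_K)=\int\prod_{k=1}^K\psi^2(y_k+s)\,\nu(s)\,ds,$$
which is bounded together with all its derivatives. For a block of observations, $\widehat Q(\boldsymbol\vartheta)$ is the average of $\ell(Y_i-\Psi_i^\top\vartheta_1,\dots,Y_i-\Psi_i^\top\vartheta_K)$ over the block.

### 4.2. Description of the procedure

The procedure uses constants $\gamma,\rho,\rho_1,M$ and $R$, chosen in Section 7.4. Take $2R+1$ disjoint blocks of size $N=\lfloor n/(4R+2)\rfloor$ from the first half of the sample.

**1. Dimension reduction.** Start with the subspace $W=\{0\}$. Repeat the following $R$ times, each time with two new blocks.

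- Take a $\gamma$-net of $\{(\omega,w):|\omega|\le1,\ w\in W,\ |w|\le1\}$.
- For each point of the net, each $g\in\{\cos(\omega Y+w^\top X),\ \sin(\omega Y+w^\top X)\}$ and each $1\le j\le q$, average $gH_j(X)$ over each of the two blocks. Call the averages $\widehat T$ and $\widehat T'$, and let $\widehat\Sigma$ be the symmetric part of $\widehat T\widehat T'^\top$.
- For each $\widehat\Sigma$, add to $W$ the eigenvectors with eigenvalues above $2\gamma^2$, keeping at most $\gamma^{-2}$ leading ones.

**2. Initialization.** Take a $\rho$-net of the ball of radius $B$ in $\mathbb R\times W$. Let $\boldsymbol\vartheta^0$ minimize $\widehat Q$, computed from the last block, over all lists with components in this net.

**3. Iteration.** Compute $\widehat Q$ from the second half of the sample. Starting from $\boldsymbol\vartheta^0$, make $C\log n$ steps $\boldsymbol\vartheta\mapsto\boldsymbol\vartheta-M^{-1}\nabla\widehat Q(\boldsymbol\vartheta)$. Follow each step by projection onto the ball $\{|\boldsymbol\vartheta-\boldsymbol\vartheta^0|\le\rho_1\}$.

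### 4.3. Computational complexity

The dimension of $W$ and the sizes of the nets are bounded independently of $d$ and $n$. We count an evaluation of the fixed functions $\ell$, $\nabla\ell$, $\sin$ and $\cos$ as one operation, and an eigendecomposition as $O(d^3)$ operations. For $n\ge d$ the total cost is $O(nd^q+nd\log n)$.

## 5. Main properties of the procedures

### 5.1. Separation of arbitrary regions. Parametric accuracy

The first result has no condition on the design, the regions or the coefficients.

**Theorem 5.1.** *Let (A1) hold, let $t\ge0$ and put $r=\sqrt{(p+t)/n}$. With probability at least $1-e^{-t}$, the following holds simultaneously for all structures $(\boldsymbol\theta,z)$, all lists $\boldsymbol\vartheta$ and all $k$:*
$$D(\boldsymbol\theta)\le C(r+\delta), \tag{5.1}$$
$$\frac1n\sum_{i:\,z_i=k}\ \prod_{j=1}^K\bigl|\Psi_i^\top(\vartheta_j-\theta_k)\bigr|_*\prod_{l\ne k}\bigl|\Psi_i^\top(\theta_l-\theta_k)\bigr|_*\le C\bigl(D(\boldsymbol\vartheta)+r+\delta\bigr). \tag{5.2}$$
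*Here $\delta$ is given by (2.2), and $C$ depends only on $K$.*

*Proof.* By Lemma 7.1, with the stated probability, replacing $\widetilde G_i(Y_i)$ by $G_i(f(X_i))$ changes the average in (3.2) by at most $Cr$, uniformly in $\boldsymbol\vartheta$ and $\boldsymbol\eta$. By (3.1), $|G_i(y)-G_i(y')|\le2K|y-y'|_*$. So the average is within $Cr+2K\delta$ of
$$\frac1n\sum_{i=1}^n s_i\,G_i(\Psi_i^\top\theta_{z_i}).$$
If $\boldsymbol\vartheta=\boldsymbol\theta$, every term vanishes for every $\boldsymbol\eta$. This proves (5.1).

For (5.2), let $\boldsymbol\eta$ be a permutation of $\boldsymbol\theta$ with $\eta_1=\theta_k$. The terms with $z_i\ne k$ vanish. The others equal $|G_i(\Psi_i^\top\theta_k)|$, which is bounded below by means of (3.1). □

To pass to norms we use a design condition with constants $\alpha,\kappa\in(0,1]$.

**(A2)** For every $u\in\mathbb R^p$, at most $\alpha n/(4K)$ indices satisfy $|\Psi_i^\top u|<\kappa\|u\|$.

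Suppose that region $k$ has at least $\alpha n$ points. Apply (A2) to the $2K-1$ vectors in (5.2). At least $\alpha n/2$ points of the region avoid all the exceptional sets, and therefore
$$\prod_{j=1}^K\|\vartheta_j-\theta_k\|_*\prod_{l\ne k}\|\theta_l-\theta_k\|_*\le C\bigl(D(\boldsymbol\vartheta)+r+\delta\bigr), \tag{5.3}$$
with $C=C(K,\alpha,\kappa)$.

**(A3)** Every region has at least $\alpha n$ points, and $\|\theta_k-\theta_l\|\ge\Delta$ for $k\neq l$, where $\Delta\in(0,1]$.

**Theorem 5.2.** *Let (A1), (A2) and (A3) hold. There are $c,C>0$, depending only on $K,\alpha,\kappa,\Delta$, with the following property. If $r+\delta\le c$, then with probability at least $1-e^{-t}$ the global estimate satisfies, after reordering,*
$$\max_k\|\widehat\theta_k-\theta_k\|\le C\Bigl(\sqrt{\frac{p+t}{n}}+\delta\Bigr).$$

*Proof.* By (5.1), $D(\widehat{\boldsymbol\theta})\le C(r+\delta)$. So (5.3) gives $\prod_j\|\widehat\theta_j-\theta_k\|_*\le C(r+\delta)$ for every $k$. For small $c$, each $\theta_k$ is then at distance less than $\Delta/2$ from some $\widehat\theta_j$. By (A3) this defines a bijection, and the other $K-1$ factors of the product are at least $\Delta/2$. Divide by them. The resulting bound is less than one for small $c$, so the truncation can be removed. □

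The rate is optimal. If $\delta=0$, the errors are Gaussian and the labels are known, then least squares within each region is minimax, and its mean squared error in $\|\cdot\|$ is at least $p/n$.

If the error law is estimated and $\nu$ is replaced by $\widehat\nu$, then $D$ changes by at most $\|\widehat\nu-\nu\|_{L_1}$. This quantity is simply added to $\delta$.

### 5.2. Accuracy at a point. Spatial adaptivity near edges

For the procedure of Section 3.3 we need a condition on the windows.

**(A4)** Every window satisfies (A2). For some $\Lambda\ge1$ and all $u$ and $m$,
$$N_m\le\Lambda N_{m-1},\qquad\|u\|_m\le\Lambda\|u\|_{m-1},\qquad|\Psi(x)^\top u|\le\Lambda\|u\|_m .$$

The next condition says that the window $U_{m^*}$ has a local structure with error $\delta$.

**(A5)** There are a list $\boldsymbol\theta$ and labels on $U_{m^*}$ such that:

- $|f(x)-\Psi(x)^\top\theta_1|\le\delta$, and $|f(X_i)-\Psi_i^\top\theta_{z_i}|\le\delta$ on $U_{m^*}$;
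- region 1 contains $U_0$ and at least $\alpha N_m$ points of $U_m$, for every $m\le m^*$;
- $\|\theta_l-\theta_1\|_m\ge\Delta$ for $l\ge2$ and $1\le m\le m^*$.

The other regions may be small or empty, and their models may be close to each other. In particular, $K$ is only an upper bound for the number of models in the window.

**Theorem 5.3.** *Let (A1) and (A4) hold. There are $c,C>0$, depending only on $K,\alpha,\kappa,\Delta,\Lambda$, with the following property. If $r_0\le c$ and $\lambda\ge C$, then with probability at least $1-(J+1)e^{-t}$,*
$$|\widehat f(x)-f(x)|\le C\lambda\Bigl(\delta+\sqrt{\frac{p+t}{N_{m^*}}}\Bigr)$$
*for all pairs $(m^*,\delta)$ that satisfy (A5) with $\delta\le c$.*

*Proof.* Work on the event where Theorem 5.1 holds in every window. We show by induction that
$$\|\widehat\theta^{(m)}-\theta_1\|_m\le C_1(r_m+\delta),\qquad m\le m^*. \tag{5.4}$$
For $m=0$ this is Theorem 5.2 with $K=1$.

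Suppose that (5.4) holds for $m-1$. Then $\|\widehat\theta^{(m-1)}-\theta_1\|_m\le2\Lambda C_1c\le\Delta/4$ for small $c$. So $\boldsymbol\theta$ satisfies (3.3), and by (5.1) the minimizer $\boldsymbol\vartheta$ has $D_m(\boldsymbol\vartheta)\le C(r_m+\delta)$. Also, (3.3) gives $\|\vartheta_l-\theta_1\|_m\ge\Delta/4$ for $l\ge2$. Now (5.3) with $k=1$ gives
$$\min\{1,\|\vartheta_1-\theta_1\|_m\}\le C(4/\Delta^2)^{K-1}(r_m+\delta).$$
This constant does not involve $C_1$. We choose $C_1$ at least as large and then choose $c$, which proves (5.4).

It follows that $|\widehat f^{(m)}-f(x)|\le C_2(r_m+\delta)$ for $m\le m^*$. Let $m^\circ$ be the largest $m\le m^*$ with $r_m\ge\delta$, or zero if there is none. If $\lambda\ge4C_2$, then $m^\circ$ passes the control step. Hence $\widehat m\ge m^\circ$ and
$$|\widehat f(x)-f(x)|\le\lambda r_{m^\circ}+C_2(r_{m^\circ}+\delta).$$
Finally, either $m^\circ=m^*$ or $r_{m^\circ}\le\sqrt\Lambda\,r_{m^\circ+1}<\sqrt\Lambda\,\delta$. □

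As an example, take a regular grid in $[0,1]^d$ with $d$ fixed, a polynomial basis, and cubes around $x$ whose sides double. Let $t=2\log n$ and let $N_0$ be a large multiple of $\log n$. Then (A4) holds for large $n$.

Let $f=f_k$ on arbitrary sets $A_k$, where each $f_k$ is a Hölder function of order $s$ on $[0,1]^d$ and the basis contains the polynomials of degree less than $s$. Suppose that $A_1$ contains $x$, the initial window and a fraction $\alpha$ of each larger window. Suppose also that $|f_l(x)-f_1(x)|\ge2\Delta$ for $l\ge2$. Taylor's formula gives (A5) with $\delta=O(h^s)$ for a small cube of side $h$. Optimizing over $h$ gives
$$|\widehat f(x)-f(x)|\le C(\log n/n)^{s/(2s+d)}$$
with probability at least $1-1/n$. This is the usual adaptive rate for a function without edges. If the pieces are polynomials and (A5) holds on the whole domain with $\delta=0$, the same estimate has error $O(\sqrt{\log n/n})$.

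### 5.3. Sample size for efficient computation

Consider the class $\mathcal P$. If $n\ge Cd$, then with high probability $\|\cdot\|$ is equivalent to the Euclidean norm, and (A2) and (A3) hold with $\alpha/2$ and $\Delta/2$. This follows from concentration of the Gram matrix, the bound (7.4) below, and the uniform law of large numbers for slabs, which have VC dimension $O(d)$. So $O(d)$ observations are enough for the global estimate. The next two results concern efficient procedures.

**Theorem 5.4.** *Let (A1) hold. The constants in Section 4.2 and a constant $C$ can be chosen, depending only on $K,\alpha,\Delta,B$, so that the following holds. If*
$$n\ge C\,d^{\max\{1,(K-1)/2\}}(\log d)^C,$$
*then for every model in $\mathcal P$, with probability at least $0.9$, the output of the procedure satisfies, after reordering,*
$$\max_k|\widehat\theta_k-\theta_k|\le C\sqrt{d/n}.$$

For the lower bound we use the model of Feldman et al. (2017). A *statistical query algorithm with sample size $n$* chooses functions $h(X,Y)\in[0,1]$, adaptively and possibly at random. For each of them it receives an answer that differs from $\boldsymbol Eh$ by at most
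$$\max\Bigl\{\frac1n,\ \sqrt{\frac{\boldsymbol Eh\,(1-\boldsymbol Eh)}{n}}\Bigr\}. \tag{5.5}$$

**Theorem 5.5.** *Let $K\ge3$ and let the errors be standard normal. There are $\alpha,\Delta,B,c>0$, depending only on $K$, with the following property. Let $0<\epsilon<1$, let $d$ be large enough, and let*
$$n\le d^{(K-1)/2-\epsilon}.$$
*For every algorithm that makes at most $\exp(cd^{2\epsilon/(K-1)})$ queries, there are a model in $\mathcal P$ and answers obeying (5.5) for which the probability of estimating $\theta_1,\dots,\theta_K$ to within $1/2$, in any order, is less than $0.1$.*

Both theorems are proved in the Appendix.

## 6. Summary and Outlook

Under our conditions on contrast and size, the shape of the homogeneous regions has no effect on the rate at which the local models can be estimated. This holds for the parametric rate in any dimension and for the adaptive pointwise rate near an edge. Shape does affect computation. With two or three regions, a nearly linear number of observations suffices in polynomial time. Each further region costs a factor $\sqrt d$.

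The results have the following limits. They concern new procedures, not the AWS iteration of PS2003. They recover the local models but not the regions, which cannot be learned without further assumptions. Theorem 5.4 needs a Gaussian design, and its constants come from a compactness argument and are not explicit. Theorem 5.5 covers statistical query algorithms, not all polynomial time algorithms. The computational exponent for other designs remains open.

## 7. Appendix

### 7.1. The stochastic term

**Lemma 7.1.** *Let*
$$Z=\sup_{\boldsymbol\vartheta,\boldsymbol\eta}\Bigl|\frac1n\sum_{i=1}^ns_i\bigl\{\widetilde G_i(Y_i)-G_i(f(X_i))\bigr\}\Bigr|.$$
*Then $\boldsymbol P\bigl(Z>C\sqrt{(p+t)/n}\bigr)\le e^{-t}$, where $C$ depends only on $K$.*

*Proof.* By Lemma 3.1, the term in braces equals
$$\int\{G_i(Y_i+u)-\boldsymbol EG_i(Y_i+u)\}\,\nu(u)\,du .$$
Fix $u$. As a function of $(\Psi_i,Y_i)$, the quantity $s_iG_i(Y_i+u)$ is a product of $4K-2$ factors bounded by one. Each factor is a monotone function, $\psi$ or $\operatorname{sign}$, of an element of a linear space of dimension at most $p+1$.

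So each factor ranges over a VC-subgraph class of index $O(p)$. The logarithm of its $\zeta$-covering number in $L_2$ of any probability measure is at most $Cp\log(e/\zeta)$. See van der Vaart and Wellner (1996), Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7. The class of products obeys the same bound with $C=C(K)$.

Symmetrization and Dudley's entropy bound need only independence. They bound the expected supremum of the centered average by $C\sqrt{p/n}$, uniformly in $u$. Integration against $|\nu|$ gives $\boldsymbol EZ\le C\sqrt{p/n}$. Changing one error changes $Z$ by at most $2\|\nu\|_{L_1}/n$, so the bounded differences inequality completes the proof. □

### 7.2. No partition can hide a slope

For a centered Gaussian variable $\xi$ with variance $\sigma^2$, let ${:}\xi^j{:}=\sigma^j\mathrm{He}_j(\xi/\sigma)$ be its Wick power, where $\mathrm{He}_j$ is the monic Hermite polynomial. It is a polynomial in $\xi$ and $\sigma^2$, and it has mean zero for $j\ge1$. We have
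$$\langle v^{\otimes j},H_j(X)\rangle=(j!)^{-1/2}\,{:}(v^\top X)^j{:}\,.$$

**Lemma 7.2.** *For every $\rho>0$ there is $\tau>0$, depending only on $K,\alpha,B,\rho$, with the following property. Take a model in $\mathcal P$ and a subspace $W\subset\mathbb R^d$, and let $v_k$ be the projection of $\beta_k$ onto $W^\perp$. Suppose that*
$$\bigl|\boldsymbol E\,e^{i(\omega f(X)+w^\top X)}\,{:}(v^\top X)^j{:}\,\bigr|\le\tau \tag{7.1}$$
*whenever $1\le j\le q$, $|\omega|\le1$, $w\in W$, $|w|\le1$, and $v=\sum_kc_kv_k$ with $\sum_k|c_k|\le1$. Then $\max_k|v_k|\le\rho$.*

*Proof.* Suppose not. Then there is a sequence of models and subspaces, in arbitrary dimensions, with $\tau\to0$ and $\max_k|v_k|>\rho$. For each of them put
$$S_k=a_k+(\beta_k-v_k)^\top X,\qquad V_k=v_k^\top X .$$
The vectors $S$ and $V$ in $\mathbb R^K$ are independent and Gaussian, with bounded means and covariances. Along a subsequence, $(S,V,z(X))$ converges in law. Denote the limit by $(S,V,z)$ and put $F=S_z+V_z$.

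In the limit, $S$ and $V$ are independent Gaussian vectors, $V$ is centered, and $\boldsymbol P(z=k)\ge\alpha$ for all $k$. The set $I=\{k:\operatorname{Var}V_k>0\}$ is not empty.

By (7.1) and uniform integrability,
$$\boldsymbol E\,e^{i(\omega F+\xi^\top S)}\,{:}(c^\top V)^j{:}\ =0,\qquad1\le j\le q,$$
for $|\omega|\le1$ and $\sum_k|\xi_k|\le1/B$. By homogeneity this holds for all $c\in\mathbb R^K$. All the variables have Gaussian tails, so the left side is entire in $(\omega,\xi)$ and vanishes identically. Hence $\boldsymbol E[\,{:}(c^\top V)^j{:}\mid F,S]=0$. These Wick powers and the constants span the polynomials in $V$ of degree at most $q$. Therefore
$$\boldsymbol E[P(V)\mid F,S]=\boldsymbol EP(V)\qquad\text{if }\deg P\le q. \tag{7.2}$$

*Case 1: $|I|\le K-1$.* We always have $\prod_{k=1}^K(F-S_k-V_k)=0$. Since $V_k=0$ for $k\notin I$, this product has degree at most $K-1\le q$ in $V$. Conditioning on $(F,S)$ and using (7.2) gives $\Pi(F,S)=0$ almost surely, where
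$$\Pi(y,s)=\boldsymbol E\prod_{k=1}^K(y-s_k-V_k).$$
For each $s$ this is a monic polynomial in $y$, so it has finitely many roots. For $k\in I$, the variable $V_k$ has a density and is independent of $S$. Thus $\Pi(S_k+V_k,S)\ne0$ almost surely. This forces $\boldsymbol P(z=k)=0$, a contradiction.

*Case 2: $|I|=K$.* We use a tail argument of the kind in Chen, Klivans and Meka (2021). We have $\min_k(F-S_k)^2\le|V|^2$. Since $q\ge2$, (7.2) gives
$$\min_k(F-S_k)^2\le\boldsymbol E|V|^2\quad\text{almost surely.} \tag{7.3}$$
Choose $b$ with $\boldsymbol P(\max_k|S_k|\le b)>0$. The $V_k$ are nonzero linear forms of one standard Gaussian vector, so $\min_k|V_k|>2b+(\boldsymbol E|V|^2)^{1/2}$ with positive probability. By independence the two events occur together with positive probability. On their intersection, $|F-S_k|\ge|V_z|-2b$ for every $k$, which contradicts (7.3). □

### 7.3. Estimation of the moment matrices

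We use two standard facts about Hermite tensors, see Janson (1997). For every tensor $A$ of order $j$, $\boldsymbol E\langle A,H_j(X)\rangle^2\le\|A\|_F^2$. For $b\ge2$, the $L_b$ norm of $\langle A,H_j(X)\rangle$ is at most $b^{j/2}\|A\|_F$.

We also use the following bound of Tropp (2016). For independent centered $d_1\times d_2$ matrices $Z_i$,
$$\boldsymbol E\Bigl\|\sum_iZ_i\Bigr\|_{\rm op}\le C\log(d_1+d_2)\Bigl\{\sqrt{\mathsf v}+\bigl(\boldsymbol E\max_i\|Z_i\|_{\rm op}^2\bigr)^{1/2}\Bigr\},$$
where $\mathsf v$ is the larger of the operator norms of $\sum_i\boldsymbol EZ_iZ_i^\top$ and $\sum_i\boldsymbol EZ_i^\top Z_i$.

The next lemma is a two-block version of a bound of Damian, Lee and Bruna (2025). It allows $Y$ to depend on all coordinates of $X$.

**Lemma 7.3.** *Let $|g(X,Y)|\le1$, $1\le j\le q$ and $T=\boldsymbol E\,gH_j(X)$. Then $\|T\|_F\le1$. For $N\ge d$,*
$$\boldsymbol E\|\widehat\Sigma-TT^\top\|_{\rm op}\le C(\log N)^C\Bigl(\sqrt{d/N}+d^{q/2}/N\Bigr),$$
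*where $C$ depends only on $q$.*

*Proof.* Write $H=H_j(X)$. First, $\|T\|_F^2=\boldsymbol E\,g\langle T,H\rangle\le\|T\|_F$. In the rest of the proof, $\lesssim$ hides a factor $C(\log N)^C$.

Fix a $d\times d^{j-1}$ matrix $A$. For unit vectors $u$, the first fact applied to each coordinate gives
$$\boldsymbol E|HA^\top u|^2\le d\|A\|_{\rm op}^2,\qquad\boldsymbol E|AH^\top u|^2\le\|A\|_F^2\le d\|A\|_{\rm op}^2 .$$
By the second fact and Minkowski's inequality, the $L_b$ norm of $\|HA^\top\|_F$ is at most $b^{j/2}d\|A\|_{\rm op}$. Taking $b=2+\log N$ controls the maximum over $N$ observations. Tropp's bound, applied to centered copies of $gHA^\top$, gives
$$\boldsymbol E\|(\widehat T-T)A^\top\|_{\rm op}\lesssim\|A\|_{\rm op}\sqrt{d/N}.$$

Similarly, $\boldsymbol E|H^\top u|^2\le d^{j-1}$ and $\boldsymbol E|Hu'|^2\le d$ for unit vectors $u,u'$, and $\|H\|_F$ has $L_b$ norm at most $(bd)^{j/2}$. Since $q\ge2$ and $N\ge d$, this gives
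$$\boldsymbol E\|\widehat T'\|_{\rm op}\lesssim1+\sqrt{d^{q-1}/N}.$$
Now write $\widehat T\widehat T'^\top-TT^\top=(\widehat T-T)\widehat T'^\top+T(\widehat T'-T)^\top$. Apply the bound for fixed $A$ to the first term with $A=\widehat T'$, conditionally on the second block. Apply it to the transpose of the second term with $A=T$. □

### 7.4. Proof of Theorem 5.4

All constants below depend only on $K,\alpha,\Delta,B$.

*The population loss.* By Lemma 3.1,
$$Q(\boldsymbol\vartheta):=\boldsymbol E\widehat Q(\boldsymbol\vartheta)=\boldsymbol E\prod_{k=1}^K\psi^2\bigl(f(X)-\Psi(X)^\top\vartheta_k\bigr).$$
Thus $Q\ge0$, $Q(\boldsymbol\theta)=0$ and $\nabla Q(\boldsymbol\theta)=0$. The first three derivatives of $Q$ in unit directions are bounded by a constant, because unit linear forms in $\Psi=\Psi(X)$ have bounded moments. The form of the normal density gives
$$\boldsymbol P\bigl(|\Psi^\top u|<\kappa|u|\bigr)\le C\kappa\qquad\text{for all }u\text{ and }\kappa>0. \tag{7.4}$$

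Choose $\kappa$ with $CK\kappa\le\alpha/2$. Restricting the expectation to region $k$ gives
$$Q(\boldsymbol\vartheta)\ge c\prod_{j=1}^K\min\{1,|\vartheta_j-\theta_k|\}^2\qquad\text{for every }k. \tag{7.5}$$
The second derivative of $Q$ at $\boldsymbol\theta$ in the direction $\boldsymbol u=(u_1,\dots,u_K)$ is
$$2\psi'(0)^2\sum_k\boldsymbol E\Bigl[\mathbf 1\{z(X)=k\}(\Psi^\top u_k)^2\prod_{l\ne k}\psi^2\bigl(\Psi^\top(\theta_k-\theta_l)\bigr)\Bigr].$$
By (7.4) it is at least $3\mu|\boldsymbol u|^2$ for a constant $\mu>0$. Choose $\rho_1$ and $M$ so that $2\mu I\le\nabla^2Q\le(M-\mu)I$ on the ball $\mathcal B=\{|\boldsymbol\vartheta-\boldsymbol\theta|\le2\rho_1\}$.

By (7.5) and the separation of the $\theta_k$, there is $\rho_2>0$ such that $Q(\boldsymbol\vartheta)\le\rho_2$ implies $|\boldsymbol\vartheta-\boldsymbol\theta|\le\rho_1$ after reordering. We take $\rho$ small compared with $\rho_2$, then $\tau$ from Lemma 7.2, then $\gamma$ small compared with $\tau$, and finally $R=\lceil KB^2/\gamma^2\rceil$.

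*Dimension reduction.* The procedure computes a bounded number of matrices $\widehat\Sigma$, each from blocks that are independent of the current $W$. By Lemma 7.3 and the condition on $n$, with probability at least $0.98$ all of them satisfy
$$\|\widehat\Sigma-TT^\top\|_{\rm op}\le\gamma^2 .$$
Since $\operatorname{tr}TT^\top\le1$, at most $\gamma^{-2}$ eigenvalues of $\widehat\Sigma$ then exceed $2\gamma^2$, so none of them is discarded. If one round takes $W$ to $W^+$, it follows that $|T^\top u|^2\le3\gamma^2|u|^2$ for all $u\perp W^+$ and all $T$ of that round.

Let $P_W$ be the projection onto $W$. The increments $P_{W^+}\beta_k-P_W\beta_k$ of different rounds are orthogonal. Their squared norms, summed over rounds and over $k$, are at most $KB^2$. So in some round all $K$ increments have norm at most $\gamma$.

Consider that round, and let $v$ be as in Lemma 7.2. Then $|v|\le B$ and $|P_{W^+}v|\le\gamma$. Hence
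$$|\langle T,v^{\otimes j}\rangle|\le B^{j-1}|T^\top v|\le B^{j-1}(1+\sqrt3B)\gamma .$$
Thus $|\boldsymbol E\,e^{i(\omega Y+w^\top X)}\,{:}(v^\top X)^j{:}\,|\le C\gamma$ at the points of the net. By Cauchy–Schwarz and $\boldsymbol EY^2\le KB^2+1$, this extends to all admissible $(\omega,w)$ with a larger $C$.

Replacing $Y$ by $f(X)$ divides the expectation by $\varphi(\omega)$, and $|\varphi(\omega)|\ge1/2$. So (7.1) holds. By Lemma 7.2, every $\beta_k$ is within $\rho$ of $W$, and hence of the final subspace.

*Initialization.* The net contains a list whose components are within $2\rho$ of those of $\boldsymbol\theta$. At this list $Q\le C\rho$. The number of lists is bounded, so Hoeffding's inequality gives $|\widehat Q-Q|\le\rho$ at all of them with probability at least $0.98$. Then $Q(\boldsymbol\vartheta^0)\le(C+2)\rho\le\rho_2$. After reordering, $|\boldsymbol\vartheta^0-\boldsymbol\theta|\le\rho_1$.

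*Iteration.* For fixed $\boldsymbol\vartheta$ and a unit direction $\boldsymbol u$, the summands of $\boldsymbol u^\top\nabla^2\widehat Q(\boldsymbol\vartheta)\boldsymbol u$ are bounded in absolute value by $C\sum_k(\Psi_i^\top u_k)^2$. By Bernstein's inequality, their average deviates from its mean by more than $\mu/4$ with probability at most $2e^{-cn}$.

The map $\nabla^2\widehat Q$ has Lipschitz constant at most $Cn^{-1}\sum_i|\Psi_i|^3$, which is at most $Cd^{3/2}$ with probability $0.99$. Take a $1/4$-net of directions and a $cd^{-3/2}$-net of $\mathcal B$. There are at most $\exp(Cd\log d)$ pairs. A union bound shows that, with probability at least $0.98$,
$$\mu I\le\nabla^2\widehat Q\le MI\quad\text{on }\mathcal B .$$

The ball onto which we project contains $\boldsymbol\theta$ and lies in $\mathcal B$. So the iterates satisfy
$$|\boldsymbol\vartheta^{m+1}-\boldsymbol\theta|\le(1-\mu/M)\,|\boldsymbol\vartheta^m-\boldsymbol\theta|+M^{-1}|\nabla\widehat Q(\boldsymbol\theta)| .$$
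After $C\log n$ steps the error is at most $n^{-1/2}+\mu^{-1}|\nabla\widehat Q(\boldsymbol\theta)|$. The gradient $\nabla\widehat Q(\boldsymbol\theta)$ is an average of independent centered vectors of norm at most $C|\Psi_i|$. Hence $\boldsymbol E|\nabla\widehat Q(\boldsymbol\theta)|^2\le Cd/n$, and Markov's inequality completes the proof. □

### 7.5. Proof of Theorem 5.5

Here $q=K-1$. We first allow random labels and then replace them by a partition.

*A model that hides its slope.* Let $b_1,\dots,b_q$ be the roots of $\mathrm{He}_q$, and let $\xi$ be a standard normal variable with density $\mathsf n$. Lagrange interpolation gives weights $w_k(y)$, polynomial in $y$, such that
$$\sum_{k=1}^qw_k(y)P(y+b_k)=\boldsymbol EP(\xi)\qquad\text{if }\deg P\le q-1. \tag{7.6}$$
At $y=0$ these are the Gauss–Hermite weights, which are positive. Choose $a>0$ so that they stay positive on $[-a,a]$. Define
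$$\pi_k(s)=c_0\,\frac{w_k(s-b_k)}{\mathsf n(s)}\,\mathbf 1\{|s-b_k|\le a\}\quad(k\le q),\qquad\pi_K=1-\sum_{k\le q}\pi_k,$$
with $c_0>0$ so small that $\pi_K\ge1/2$.

For a unit vector $v$, put $\theta_k=(-b_k,v)$ for $k\le q$ and $\theta_K=0$. Let $\xi=v^\top X$. Given $X$, draw the label $z=k$ with probability $\pi_k(\xi)$. Put $F=\Psi(X)^\top\theta_z$ and $Y=F+\varepsilon$, and call the law of $(X,Y)$ $\boldsymbol P_v$. The $\theta_k$ are bounded and separated by constants depending only on $K$. Every label has probability at least $2\alpha$ for some $\alpha=\alpha(K)>0$.

Let $1\le j\le q-1$. For bounded $g$, (7.6) gives
$$\boldsymbol E\bigl[g(F)\mathrm{He}_j(\xi)\mathbf 1\{z\le q\}\bigr]=c_0\int_{-a}^ag(y)\sum_kw_k(y)\mathrm{He}_j(y+b_k)\,dy=0 .$$
Taking $g=1$ and using $\boldsymbol E\,\mathrm{He}_j(\xi)=0$, we also get $\boldsymbol E[\mathrm{He}_j(\xi)\mathbf 1\{z=K\}]=0$. Since $F=0$ on $\{z=K\}$, it follows that $\boldsymbol E[\mathrm{He}_j(\xi)\mid F]=0$. Therefore $\boldsymbol E[\mathrm{He}_j(\xi)\mid Y]=0$.

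Let $\boldsymbol P_0$ be the product of the marginal laws of $X$ and $Y$. It does not depend on $v$. Since $|F|\le a$ and $\pi_K\ge1/2$, the ratio $L_v=d\boldsymbol P_v/d\boldsymbol P_0$ is at most $2e^{a|y|}$. So it is square integrable, and its Hermite expansion has the form
$$L_v(x,y)=1+\sum_{j\ge q}\zeta_j(y)\,\frac{\mathrm{He}_j(v^\top x)}{\sqrt{j!}},\qquad\sum_j\boldsymbol E_0\zeta_j^2\le A,$$
with $A=A(K)$. Consequently
$$|\boldsymbol E_0(L_v-1)(L_{v'}-1)|\le A\,|v^\top v'|^q . \tag{7.7}$$

*One query exposes few directions.* Put $\varrho=(8A)^{-1/q}d^{-1/2+\epsilon/q}$, so that $A\varrho^q\le1/(8n)$. Two independent uniform unit vectors satisfy $|v^\top v'|>\varrho$ with probability at most $2e^{-d\varrho^2/2}$. Hence there is a set $\mathcal V$ of $\lfloor e^{d\varrho^2/4}\rfloor$ unit vectors with $|v^\top v'|\le\varrho$ for all distinct pairs.

Say that a query $h$ *exposes* $v$ if $|\boldsymbol E_vh-\boldsymbol E_0h|^2>\operatorname{Var}_0h/(4n)$. Suppose that $m$ vectors in $\mathcal V$ are exposed with the same sign of $\boldsymbol E_vh-\boldsymbol E_0h$. Summing over them and using Cauchy–Schwarz and (7.7) gives
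$$\frac{m^2}{4n}\le\boldsymbol E_0\Bigl(\sum_v(L_v-1)\Bigr)^2\le Am+\frac{m^2}{8n}.$$
So a query exposes at most $16An$ vectors.

If $v$ is not exposed, then $e=|\boldsymbol E_vh-\boldsymbol E_0h|$ satisfies
$$4ne^2\le\boldsymbol E_0h\,(1-\boldsymbol E_0h)\le\boldsymbol E_vh\,(1-\boldsymbol E_vh)+e .$$
Hence $e$ is strictly smaller than the tolerance (5.5) under $\boldsymbol P_v$.

*Deterministic regions.* For an integer $m$, let $z_{v,m}(x)=k$ when the fractional part of $mx_1$ lies in
$$\Bigl[\sum_{l<k}\pi_l(v^\top x),\ \sum_{l\le k}\pi_l(v^\top x)\Bigr).$$
For every bounded measurable $g\ge0$,
$$\boldsymbol E\,g(X)\mathbf 1\{z_{v,m}(X)=k\}\to\boldsymbol E\,g(X)\pi_k(v^\top X),\qquad m\to\infty .$$
For constant endpoints this is the Riemann–Lebesgue lemma for bounded periodic functions. It extends to endpoints that are simple functions of $x$, and then to the present ones by approximation from above and below. So for large $m$ the models with regions $z_{v,m}$, $v\in\mathcal V$, belong to $\mathcal P$. The mean of each fixed query under these models tends to $\boldsymbol E_vh$.

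*Conclusion.* In each of these models, answer $\boldsymbol E_0h$ whenever (5.5) allows it, and give the true mean otherwise. Fix the internal randomness of the algorithm, and consider its run when all answers equal $\boldsymbol E_0h$. Let $n_Q$ be the bound on the number of queries.

This run exposes at most $16An\,n_Q$ vectors. For every other $v$ and all large $m$, the run in the model $(v,m)$ is the same. For large $d$ the vectors in $\mathcal V$ are more than one apart, so the $K$ slopes returned by this run are within $1/2$ of at most $K$ of them.

Average over $v\in\mathcal V$ and over the internal randomness. By Fatou's lemma, the upper limit of the success probability as $m\to\infty$ is at most
$$\frac{16An\,n_Q+K}{|\mathcal V|}.$$
Take $c=(8A)^{-2/q}/8$. Then $n_Q\le e^{d\varrho^2/8}$, and the ratio is less than $0.1$ for large $d$. Some pair $(v,m)$ therefore has the required property. □

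## References

[1] Arias-Castro, E., Salmon, J. and Willett, R. (2012). Oracle inequalities and minimax rates for nonlocal means and related adaptive kernel-based methods. *SIAM J. Imaging Sci.* **5**.

[2] Becker, S. and Mathé, P. (2013). A different perspective on the propagation-separation approach. *Electron. J. Statist.* **7**.

[3] Chen, S., Klivans, A. and Meka, R. (2021). Learning deep ReLU networks is fixed-parameter tractable. *Proc. FOCS*.

[4] Damian, A., Lee, J.D. and Bruna, J. (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models. arXiv:2506.05500.

[5] Diakonikolas, I., Iakovidis, G., Kane, D.M. and Ren, L. (2025). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models. arXiv:2505.21475.

[6] Diakonikolas, I., Kane, D.M. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *Proc. FOCS*.

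[7] Feldman, V., Grigorescu, E., Reyzin, L., Vempala, S. and Xiao, Y. (2017). Statistical algorithms and a lower bound for detecting planted cliques. *J. ACM* **64**.

[8] González-Sanz, A., Mordant, G., Samperio, Á. and Sen, B. (2025). Estimation of algebraic sets: extending PCA beyond linearity. arXiv:2508.01976.

[9] Hojjatinia, S., Lagoa, C.M. and Dabbene, F. (2020). Identification of switched autoregressive exogenous systems from large noisy datasets. *Int. J. Robust Nonlinear Control* **30**.

[10] Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

[11] Kanj, H. and Lee, K. (2026). Locally near optimal piecewise linear regression in high dimensions via difference of max-affine functions. arXiv:2605.06959.

[12] Karmalkar, S., Klivans, A. and Kothari, P. (2019). List-decodable linear regression. arXiv:1905.05679.

[13] Lepski, O., Mammen, E. and Spokoiny, V. (1997). Optimal spatial adaptation to inhomogeneous smoothness: an approach based on kernel estimates with variable bandwidth selectors. *Ann. Statist.* **25** 929–947.

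[14] Polzehl, J. and Spokoiny, V. (2003). Varying coefficient regression modeling by adaptive weights smoothing. Preprint, Weierstrass Institute, Berlin.

[15] Polzehl, J. and Spokoiny, V. (2006). Propagation-separation approach for local likelihood estimation. *Probab. Theory Related Fields* **135**.

[16] Stefanski, L.A. (1989). Unbiased estimation of a nonlinear function of a normal mean with application to measurement error models. *Comm. Statist. Theory Methods* **18**.

[17] Tropp, J.A. (2016). The expected norm of a sum of independent random matrices: an elementary approach. In *High Dimensional Probability VII*. Birkhäuser.

[18] van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer.

[19] Vidal, R., Soatto, S., Ma, Y. and Sastry, S. (2003). An algebraic geometric approach to the identification of a class of linear hybrid systems. *Proc. IEEE Conf. Decision and Control*.

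[20] Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* **48**.
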